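\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\def\cA{\mathcal{A}}\def\cX{\mathcal{X}}\def\cY{\mathcal{Y}}
\def\cO{\mathcal{O}}\def\cK{\mathcal{K}}\def\cT{\mathcal{T}}\def\cZ{\mathcal{Z}}
\def\R{\mathbb{R}}
\def\Prox{\textup{Prox}}\def\Diag{\textup{Diag}}\def\tr{\textup{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A sharp condition on the loss function for the convergence of the semismooth Newton augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semismooth Newton augmented Lagrangian method ({\sc Ssnal}) of Li, Sun and Toh solves its subproblems by Newton steps that are shortened until they lie inside the domain of the conjugate loss. We ask for which losses this inner method converges. For separable losses definable in an o-minimal structure, such as the logistic loss, we prove that it always does. For losses that apply a definable even function $g$ of limiting slope one to the norm or the singular values of a residual, it converges for all data if and only if $t^2(1-g'(t))\to\infty$. Otherwise, for suitable data, an open set of starting points is trapped at the boundary of the domain, under the Armijo, Wolfe and exact line searches alike. The published global convergence theorem is therefore false in its stated generality. The failure is typical: on the smoothed square-root Lasso with generic data in the sparse regime, {\sc Ssnal} never completes its second outer iteration once the smoothing parameter is small. Finally, we show that searching along an arc, with the same linear systems, restores global and superlinear convergence for every loss in our class.
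\end{abstract}

\section{Introduction}

The purpose of this paper is to decide for which loss functions $h$ the algorithm {\sc Ssnal} of Li, Sun and Toh \cite{LST} can be relied on to solve
\begin{equation}\label{eq:P}
\min_x\ \{h(\cA x-b)+p(x)\}.
\end{equation}
Here $\cA:\cX\to\cY$ is a linear map between Euclidean spaces, $b\in\cY$, the loss $h$ is smooth and strictly convex, and $p$ is a closed proper convex function such as $\lambda\norm{\cdot}_1$.

Each outer iteration of {\sc Ssnal} minimizes a strongly convex function $\psi=h^*+q$, where $q$ is convex and has a Lipschitz gradient. This is done by a semismooth Newton method, called {\sc Ssn}, whose line search keeps the iterates in $\Omega:=\textup{int}(\textup{dom}\,h^*)$. For least squares, $\Omega$ is the whole space. For the logistic loss and for robust losses, $\Omega$ is bounded, and $h^*$ usually stays finite at the boundary although its gradient blows up. The level sets of $\psi$ can then reach the boundary, and the Newton matrices are unbounded on them. Theorem 4 of \cite{LST} asserts global convergence in this case too. For the proof it refers to \cite{ZST}, where the objective is finite everywhere. A similar assertion is made in \cite[Theorem 2]{Lin}, and Newton's method was applied to the same subproblem earlier in \cite{TSS}. We have found no discussion of whether the boundary can capture the iterates.

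The relevant earlier work is of two kinds. Convergence theorems for damped Newton methods typically assume that the initial level set is a compact subset of the open domain \cite[Chapter 9]{BV}, as it is for self-concordant barriers on bounded sets \cite{NN}. Failure examples were given by Mascarenhas \cite{Mas} and by Jarre and Toint \cite{JT}. Their objectives are built for the purpose, and the Hessians degenerate at the limit point. Neither kind applies here, since $h^*$ need not be a barrier and its Hessians are uniformly positive definite. Closest in spirit is Muramatsu's example \cite{Mur}, in which the affine scaling method for a semidefinite program stops at a nonoptimal point of a curved boundary. His objective is linear. Ours has infinite slope at the boundary and an interior minimizer, so one has to weigh the repulsion of the boundary against its curvature.

We carry out this comparison for losses that are definable in an o-minimal structure, a condition met by the usual closed-form losses. For separable losses, {\sc Ssn} always converges (Theorem \ref{thm:conv}). Now let $h(u)=g(\norm{u})$ in dimension at least two or, more generally, let $h$ be the sum of $g$ over the singular values of one or several blocks, not all of them scalar. Normalize $g$ by $g'(\infty)=1$. We prove that {\sc Ssn} converges for all data and starting points if and only if
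\begin{equation}\label{eq:kappa}
\kappa:=\lim_{t\to\infty}t^2\,(1-g'(t))
\end{equation}
is infinite (Corollary \ref{cor:iff}). The pseudo-Huber function $\sqrt{1+t^2}-1$ has $\kappa=1/2$, and $\log\cosh t$ has $\kappa=0$. Both are thus safe when applied entrywise and unsafe when applied to a norm. The second case shows that the damped Newton method can fail to maximize the von Neumann entropy plus a linear function, already for $2\times2$ matrices.

No unlucky starting point is needed, because the warm start of {\sc Ssnal} supplies one. For the smoothed square-root Lasso with $\kappa<\infty$ and a small smoothing parameter $\epsilon$, we show under a linear independence condition that the second outer iteration is never completed. If instead $1-g'(t)\sim ct^{-a}$ with $1\le a<2$, it takes at least a constant times $\epsilon^{-a/(2-a)}$ Newton steps (Theorem \ref{thm:ssnal}). On the positive side, convergence is restored for all our losses, spectral or not, if the Newton step is taken in the variable $\nabla h^*(y)$ (Theorem \ref{thm:arc}). The results of \cite{LST} on the Lasso itself, and its analysis of the outer iteration, are not affected by our counterexamples.

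Section 2 describes the algorithm and the losses. Section 3 proves the classification and applies it to the full method {\sc Ssnal}. Section 4 presents the modified search, and Section 5 concludes.

\section{Preliminaries}

Fix an o-minimal structure on the real field, for instance $\R_{\rm an,exp}$, which contains all functions built from polynomials, real powers, $\exp$ and $\log$. Its sets and functions are called definable. Definability is preserved by algebraic operations, composition and differentiation. We also use the following consequences of the monotonicity theorem and of definable choice; see \cite{DM}.

\begin{proposition}\label{prop:omin}
A definable function $f:(t_0,\infty)\to\R$ is $C^1$ for large $t$ and has a limit in $[-\infty,\infty]$ as $t\to\infty$. An unbounded definable subset of $\cY$ contains a definable curve $u(t)$ with $\norm{u(t)}=t$ for all large $t$.
\end{proposition}

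Since $tf'(t)$ has a limit and $1/t$ is not integrable at infinity, it follows that
\begin{equation}\label{eq:hardy}
f \text{ definable and bounded near } \infty\quad\Longrightarrow\quad tf'(t)\to0 .
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass:h}
The function $h:\cY\to\R$ is definable and $C^3$, and $0\prec\nabla^2h(u)\preceq\alpha_h^{-1}I$ for all $u$, where $\alpha_h>0$.
\end{assumption}

By \cite[Theorem 26.5]{Roc}, $h^*$ is essentially smooth and $\nabla h$ is a bijection from $\cY$ onto $\Omega$ with inverse $\nabla h^*$. Moreover, $h^*$ is $\alpha_h$-strongly convex and is $C^3$ on $\Omega$. Thus $h(\cdot-b)$ meets every condition that \cite[Assumption 2 and Theorem 4]{LST} place on the loss.

Given $\tilde x\in\cX$ and $\sigma>0$, the augmented Lagrangian subproblem for \eqref{eq:P} is to minimize
\[
\psi(y)=h^*(y)+q(y),\qquad
q(y):=\inprod{b}{y}-\min_x\Big\{\inprod{y}{\cA x}+p(x)+\frac1{2\sigma}\norm{x-\tilde x}^2\Big\}.
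\]
The inner minimum is attained at $x(y):=\Prox_{\sigma p}(\tilde x-\sigma\cA^*y)$. The function $q$ is convex, and $\nabla q(y)=b-\cA x(y)$ is Lipschitz with constant $L:=\sigma\norm{\cA}^2$. The unique minimizer $y^*$ of $\psi$ lies in $\Omega$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm {\sc Ssn}} \cite{LST}.
Fix $\mu\in(0,1/2)$, $\delta,\bar\eta\in(0,1)$, $\tau\in(0,1]$ and $y^0\in\Omega$. For $j=0,1,\dots$:
\begin{description}
\item[Step 1.] Take $U_j$ in the Clarke Jacobian of $\Prox_{\sigma p}$ at $\tilde x-\sigma\cA^*y^j$. Put $Q_j=\sigma\cA U_j\cA^*$ and $V_j=\nabla^2h^*(y^j)+Q_j$. Find $d^j$ whose residual $\zeta^j=V_jd^j+\nabla\psi(y^j)$ satisfies
\[
\inprod{\zeta^j}{d^j}=0,\qquad \norm{\zeta^j}\le\min\{\bar\eta,\norm{\nabla\psi(y^j)}^{1+\tau}\}.
\]
\item[Step 2.] Let $y_j(\alpha)=y^j+\alpha d^j$ and $\Delta_j=-\inprod{\nabla\psi(y^j)}{d^j}$. Let $\alpha_j$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with $y_j(\alpha)\in\Omega$ and $\psi(y_j(\alpha))\le\psi(y^j)-\mu\alpha\Delta_j$.
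\item[Step 3.] Put $y^{j+1}=y_j(\alpha_j)$.
\end{description}}}
\medskip

The orthogonality in Step 1 holds for exact solves and for conjugate gradients started at zero. Our positive results allow both. Our negative results concern exact solves. The outer method {\sc Ssnal} runs {\sc Ssn} with $(\tilde x,\sigma)=(x^k,\sigma_k)$, starting from the last point of the previous run, until
\begin{equation}\label{eq:stop}
\norm{\nabla\psi(y)}\le\eta_k\sqrt{\alpha_h/\sigma_k},
\end{equation}
and then sets $x^{k+1}=x(y)$. Here $\{\eta_k\}$ is a given positive summable sequence, and \eqref{eq:stop} is criterion $({\rm A}')$ of \cite{LST}.

We have $0\preceq Q_j\preceq LI$ and $\Delta_j=\inprod{d^j}{V_jd^j}\ge\alpha_h\norm{d^j}^2$. Since $\psi$ is strongly convex and decreases, $\{y^j\}$ is bounded and $\sum_j\alpha_j\Delta_j<\infty$. In particular $\alpha_jd^j\to0$.

It is useful to write Step 1 in terms of $u=\nabla h^*(y)$ and $G=\nabla^2h(u)=\nabla^2h^*(y)^{-1}$. Dropping the index $j$, we get
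\begin{equation}\label{eq:w}
d=G(w-u),\qquad w:=\zeta-\nabla q(y)-Qd .
\end{equation}
Thus $(I+GQ)d=G(\zeta-\nabla q(y)-u)$. The identity $(I+GQ)^{-1}=I-GQ^{1/2}(I+Q^{1/2}GQ^{1/2})^{-1}Q^{1/2}$ gives
\begin{equation}\label{eq:dbound}
\norm{d}\le(1+L\norm{G})\big(\norm{Gu}+\norm{G}\,\norm{\zeta-\nabla q(y)}\big).
\end{equation}

Recall that a Lipschitz map $F$ is strongly semismooth if at each $x$ it is directionally differentiable and $F(x+e)-F(x)-Ue=O(\norm{e}^2)$ for $U\in\partial F(x+e)$. Piecewise affine maps have this property. The next result is the classical part of the analysis \cite{QS,Fac}. We prove it because we shall also need it for curved search paths.

\begin{proposition}\label{prop:compact}
Allow in Steps 2 and 3 any path with $y_j(\alpha)=y^j+\alpha d^j+O(\alpha^2\norm{d^j}^2)$, uniformly for $\alpha\in[0,1]$ and for $y^j$ in compact subsets of $\Omega$. If $\{y^j\}$ has a cluster point in $\Omega$, then $y^j\to y^*$. If in addition $\Prox_{\sigma p}$ is strongly semismooth, then $\alpha_j=1$ for large $j$ and
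\begin{equation}\label{eq:rate}
\norm{y^{j+1}-y^*}=O(\norm{y^j-y^*}^{1+\tau}).
\end{equation}
\end{proposition}
\begin{proof}
Near any point of $\Omega$, the $V_j$ and $d^j$ are bounded and $\nabla\psi$ is Lipschitz. Hence $\psi(y_j(\alpha))\le\psi(y^j)-\alpha\Delta_j+C\alpha^2\norm{d^j}^2$ for all $\alpha$ below a fixed bound. So Step 2 terminates, and $\alpha_j$ is bounded away from zero along a subsequence converging in $\Omega$. Along it $\Delta_j\to0$, and so $V_jd^j\to0$. Since $\norm{\zeta^j}\le\bar\eta^{\tau/(1+\tau)}\norm{\nabla\psi(y^j)}$, the gradients tend to zero as well. The cluster point is therefore $y^*$, and monotonicity and strong convexity give $y^j\to y^*$.

Put $e=y^j-y^*$. Strong semismoothness gives $e+d^j=V_j^{-1}(V_je-\nabla\psi(y^j)+\zeta^j)=O(\norm{e}^{1+\tau})$. Hence $y_j(1)-y^*=O(\norm{e}^{1+\tau})$ and $\psi(y_j(1))-\psi(y^*)=o(\norm{e}^2)$. As $\nabla\psi$ is Lipschitz near $y^*$ and directionally differentiable there, $\nabla\psi(y^*+\theta e)=\theta\nabla\psi(y^j)+o(\norm{e})$ uniformly for $\theta\in[0,1]$. Integration yields $\psi(y^j)-\psi(y^*)=\frac12\Delta_j+o(\norm{e}^2)$. Since $\mu<1/2$, the unit step is eventually accepted.
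\end{proof}

We now introduce the losses to be classified.

\begin{definition}[Spectral loss]\label{def:spectral}
Let $g:\R\to\R$ be even, real analytic and definable, with $g(0)=0$, $g''>0$ and $g'(t)\to1$ as $t\to\infty$. Let $\cY$ be a finite product of blocks, each a space $\R^{m_1\times m_2}$ or a space $\mathbb{S}^m$ of symmetric matrices. The spectral loss $h(u)$ generated by $g$ is the sum of $g$ over all singular values of all blocks of $u$.
\end{definition}

Scalar blocks give $\sum_ig(u_i)$, and a single column gives $g(\norm{u})$. Let $\iota u$ be the block diagonal matrix with one block $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$ for each block $Y$ of $u$. Then $h(u)=\frac12\tr\,g(\iota u)$ and, as $g'$ is odd, $\iota\nabla h(u)=g'(\iota u)$. In an orthonormal basis where $\iota u=\Diag(t_i)$, the Daleckii--Krein formula \cite[Theorem V.3.3]{Bha} reads
\begin{equation}\label{eq:DK}
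\big(\iota(\nabla^2h(u)w)\big)_{il}=\frac{g'(t_i)-g'(t_l)}{t_i-t_l}\,(\iota w)_{il},
\end{equation}
where the quotient means $g''(t_i)$ if $t_i=t_l$. By \eqref{eq:hardy}, $tg''(t)\to0$. Hence Assumption \ref{ass:h} holds, and $\nabla^2h(u)u$ is bounded on $\cY$.

Let $\rho(y)=\lambda_{\max}(\iota y)$ be the largest singular value of $y$, and let $\phi=g^*$. Then $\Omega=\{y\mid\rho(y)<1\}$, and $h^*(y)$ is the sum of $\phi$ over the singular values of $y$ \cite{Lew}. Besides $\kappa\in[0,\infty]$ from \eqref{eq:kappa}, we use
\[
s(t):=1-g'(t),\qquad a:=\lim_{t\to\infty}\frac{tg''(t)}{s(t)}\in[0,\infty],\qquad \omega(t):=\frac{t^2g''(t)}{\sqrt{s(t)}} .
\]
Both limits exist by Proposition \ref{prop:omin}.

\begin{lemma}\label{lem:tail}
For $\theta>1$ we have $s(\theta t)/s(t)\to\theta^{-a}$. If $\phi(1)<\infty$, then $a\ge1$. If $\kappa=\infty$, then $a\le2$. If $\kappa<\infty$, then $\phi(1)<\infty$ and $\omega(t)\to2\sqrt\kappa$.
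\end{lemma}
\begin{proof}
Integrating $t(\log s)'\to-a$ gives the first claim and $\log s(t)/\log t\to-a$. Together with $\phi(1)=\sup_t\,(t-g(t))=\int_0^\infty s$, this gives everything but the limit of $\omega$. For that, apply \eqref{eq:hardy} to $f=t\sqrt s$ and note that $tf'=f-\omega/2$.
\end{proof}

Every $a\in(0,\infty)$ occurs: take $g''$ proportional to $(1+t^2)^{-(a+1)/2}$. The case $a=2$ is the pseudo-Huber function.

\section{A sharp threshold for global convergence}

By Proposition \ref{prop:compact}, {\sc Ssn} can fail only by approaching the boundary of $\Omega$. The source of the threshold is seen from the sizes involved. At distance $s(t)$ from the boundary the gradient has size $t$, and the Newton step along a curved direction has size $1/t$. Curvature turns this step into an outward motion of size $1/t^2$, which has to be compared with $s(t)$.

\subsection{Losses for which the boundary repels}

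\begin{theorem}\label{thm:conv}
Suppose that either
\begin{enumerate}
\item[\rm(a)] $\cY=\R^m$ and $h(u)=\sum_ih_i(u_i)$, or
\item[\rm(b)] $h$ is a spectral loss with $\kappa=\infty$.
\end{enumerate}
Then, for all data and all $y^0\in\Omega$, the iterates of {\sc Ssn} converge to $y^*$. If $\Prox_{\sigma p}$ is strongly semismooth, they satisfy \eqref{eq:rate}.
\end{theorem}
\begin{proof}
It suffices to show that the iterates stay in a compact subset of $\Omega$.

{\bf Case (a).} The numbers $y^j_i=h_i'(u^j_i)$ are bounded. If $\{u^j_i\}_j$ is unbounded above, the increasing function $h_i'$ is therefore bounded near $+\infty$, and $th_i''(t)\to0$ by \eqref{eq:hardy}. The same holds at $-\infty$. So $G_ju^j$ is bounded in any case, and \eqref{eq:w} and \eqref{eq:dbound} give $\norm{w^j}\le M$ for some $M$.

If $u^j_i\ge M$, then $d^j_i=h_i''(u^j_i)(w^j_i-u^j_i)\le0$. If $u^j_i<M$ and $j$ is large, then $y^{j+1}_i\le h_i'(M+1)$, because $\alpha_jd^j\to0$. Hence $u^{j+1}_i\le\max\{u^j_i,M+1\}$ for large $j$. A lower bound follows in the same way. Thus $\{u^j\}$ is bounded, and $y^j=\nabla h(u^j)$ stays in a compact subset of $\Omega$.

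{\bf Case (b).} If $\phi(1)=\infty$, the level sets of $\psi$ are compact subsets of $\Omega$. Otherwise $1\le a\le2$ by Lemma \ref{lem:tail}, so for large $t$,
\begin{equation}\label{eq:reg}
s(t)/2\le tg''(t)\le3s(t),\qquad s(t/2)\le8s(t).
\end{equation}
Since $G_ju^j$ is bounded, $\norm{\iota w^j}_F\le M$ for some $M$. Consider the positive symmetric function
\[
\chi(t,t'):=\frac{g'(t)-g'(t')}{(t-t')\sqrt{s(t)s(t')}} .
\]
Let $t$ be large. For $t'\le t/2$, the bound $g'(t)-g'(t')\le s(t')\le2$ gives $\chi\le2\sqrt2/(t\sqrt{s(t)})$. For $t/2\le t'\le t$, the mean value theorem and \eqref{eq:reg} give $\chi\le48/t$. As $\kappa=\infty$, we can fix $T$ such that \eqref{eq:reg} holds for $t\ge T$ and $\chi(t,t')\le1/(4M)$ whenever $\max\{t,t'\}\ge T$.

Take $j$ so large that $\rho(\alpha_jd^j)\le s(T)/8$. We claim that
\begin{equation}\label{eq:repel}
1-\rho(y^{j+1})\ge\min\{1-\rho(y^j),\ s(T)/8\},
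\end{equation}
which will finish the proof. Put $s_{\min}=1-\rho(y^j)$. The claim is clear if $s_{\min}\ge s(T)/4$, so assume the contrary. Work in a basis where $\iota u^j=\Diag(t_i)$, and let $S=I-\iota y^j=\Diag(s(t_i))$. By \eqref{eq:w} and \eqref{eq:DK},
\[
S^{-1/2}(\iota d^j)S^{-1/2}=B-\Diag\Big(\frac{t_ig''(t_i)}{s(t_i)}\Big),\qquad B_{il}=\chi(t_i,t_l)(\iota w^j)_{il}.
\]
Let $J=\{i\mid t_i\ge T\}$ and let $J'$ be its complement. The submatrices $B_{JJ}$ and $B_{JJ'}$ have norm at most $1/4$. Consider
\[
Z:=S^{-1/2}(S-s_{\min}I-\alpha_j\iota d^j)S^{-1/2}.
\]
From $S\succeq s_{\min}I$ and \eqref{eq:reg} we get $Z_{JJ}\succeq(\alpha_j/4)I$, and clearly $\norm{Z_{JJ'}}\le\alpha_j/4$. From $S_{J'J'}\succeq s(T)I$ and $s_{\min}+\rho(\alpha_jd^j)\le s(T)/2$ we get $Z_{J'J'}\succeq I/2$. Since $(\alpha_j/4)^2\le\alpha_j/8$, it follows that $Z\succeq0$. This says that $I-\iota y^{j+1}\succeq s_{\min}I$, which proves \eqref{eq:repel}.
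\end{proof}

\begin{remark}
Part (a) proves the assertion of \cite[Theorem 4]{LST} for logistic regression, where $h^*$ is a sum of negative binary entropies and is bounded on its domain.
\end{remark}

\subsection{Losses for which the boundary traps}

We begin with a case that can be checked by hand.

\begin{example}\label{ex}
Let $h(u)=\sqrt{1+\norm{u}^2}-1$ on $\R^2$, $\tilde x=0$ and $p=\lambda\norm{\cdot}_1$, with $\lambda$ larger than every column norm of $\cA$. With $z=1-\norm{y}^2$, we have on $\Omega$
\[
\psi(y)=\inprod{b}{y}+1-\sqrt z,\qquad V^{-1}=\sqrt z\,(I-yy^T),\qquad d=-zy-\sqrt z\,(b-\inprod{b}{y}y).
\]
Let $\bar y$ be a unit vector with $\norm{b}^2-\inprod{b}{\bar y}^2=5/2$. As $y\to\bar y$, we get $\inprod{y}{d}/z\to-1$, $\norm{d}^2/z\to5/2$ and $\inprod{b}{d}/\sqrt z\to-5/2$. Hence
\[
\frac{1-\norm{y+d}^2}{z}\to\frac12,\qquad \frac{\psi(y)-\psi(y+d)}{\Delta}\to\frac{3+\sqrt2}{7}>\frac12 .
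\]
So near $\bar y$ the unit step is accepted for every $\mu<1/2$. It multiplies $z$ by at most $0.6$ and has length at most $2\sqrt z$. If $y^0$ is close to $\bar y$, the sum of these lengths is too small for the iterates to leave this neighborhood. They converge to a point of the unit circle, contrary to \cite[Theorem 4]{LST}.
\end{example}

In general the failure does not depend on the particular line search.

\begin{definition}[Admissible step]
Fix $\mu,\delta\in(0,1)$. Let $y\in\Omega$ and $\Delta=-\inprod{\nabla\psi(y)}{d}>0$. A step $\alpha>0$ is admissible if $y+\alpha d\in\Omega$, $\psi(y+\alpha d)\le\psi(y)$, and $\alpha\ge\delta\alpha'$ for every $\alpha'\in(0,1]$ with $y+\alpha'd\in\Omega$ and $\inprod{\nabla\psi(y+\alpha'd)}{d}<-\mu\Delta$.
\end{definition}

By convexity, all steps up to such an $\alpha'$ pass the Armijo test, so the steps of {\sc Ssn} are admissible. Exact line search steps, and Wolfe steps with curvature constant $\mu$, exceed $\alpha'$ and are admissible too. So are Armijo steps capped at a fixed fraction of the step to the boundary, with a smaller $\delta$ if necessary.

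Let $h$ be a spectral loss. Call $n\in\cY$ an \emph{atom} if it equals $v_1v_2^T$ in one block, for unit vectors $v_1$ and $v_2$, and vanishes in the others. Let $\cZ(n)$ consist of all $y$ whose component $Y$ in that block satisfies $Yv_2=0$ and $Y^Tv_1=0$. Define $\cT(n)$ by the orthogonal decomposition
\[
\cY=\R n\oplus\cT(n)\oplus\cZ(n).
\]
Then $\cT(n)\ne\{0\}$ exactly when the block is not scalar. The atom exposes the face
\[
F(n):=\{y\in\overline\Omega\mid\inprod{n}{y}=1\}=\{n+z\mid z\in\cZ(n),\ \rho(z)\le1\}.
\]

Let $\cO$ be the open set of those $y\neq0$ whose largest singular value is simple and whose other singular values are below one. On $\cO$, the function $\rho$ is analytic and $n(y):=\nabla\rho(y)$ is an atom. Also $h^*=\phi\circ\rho+k_0$ on $\cO\cap\overline\Omega$, where $k_0$ is the sum of $\phi$ over the other singular values. The function $k_0$ is analytic on $\cO$ by Cauchy's integral formula, and $\nabla k_0(y)\in\cZ(n(y))$. Put $R(y)=\nabla^2\rho(y)$. If $\iota y$ has eigenvalues $\lambda_1>\lambda_2\ge\cdots$ and orthonormal eigenvectors $z_i$, second order perturbation theory gives
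\[
\inprod{e}{R(y)e}=2\sum_{i\ge2}\frac{\inprod{z_i}{(\iota e)z_1}^2}{\lambda_1-\lambda_i}.
\]
Hence $R(y)\succeq0$ has range $\cT(n(y))$, and its rank is locally constant.

\begin{lemma}\label{lem:taylor}
For each compact $\cK\subset\cO$ there are $r_\cK,C>0$ such that, for $y\in\cK$ and $\norm{e}\le r_\cK$, we have $y+e\in\cO$ and
\[
\tfrac34\inprod{e}{R(y)e}\le\inprod{e}{R(y+e)e}\le\tfrac54\inprod{e}{R(y)e},\qquad
\norm{n(y+e)-n(y)}\le C\inprod{e}{R(y)e}^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $y$ range over a compact neighborhood of $\cK$ in $\cO$. Split $e=e_0+e_1$ along the kernel and the range of $R(y)$. The nonnegative function $\inprod{e_0}{R(\cdot)e_0}$ vanishes at $y$, so $D^3\rho(y)[e_0,e_0,\cdot]=0$. Because the rank is locally constant, the positive eigenvalues of $R(y)$ are bounded away from zero. Therefore
\[
|D^3\rho(y)[e,e,e]|\le C_1\norm{e}\norm{e_1}^2\le C_2\norm{e}\inprod{e}{R(y)e}.
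\]
Gronwall's inequality for $\theta\mapsto\inprod{e}{R(y+\theta e)e}$ gives the first estimate. The second follows by integrating $R(y+\theta e)e$ and using $\norm{Re}^2\le\norm{R}\inprod{e}{Re}$.
\end{proof}

The next lemma describes one step near the boundary. It contains a scale parameter $\epsilon$ for use in Section \ref{sec:ssnal}. For $y\in\cO\cap\Omega$ and a direction $d$, we write
\begin{equation}\label{eq:not}
t=\phi'(\rho(y)),\quad s=s(t)=1-\rho(y),\quad \gamma=\inprod{n(y)}{d},\quad \beta=\inprod{d}{R(y)d},\quad \alpha_*=\sqrt{s/\beta}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $\psi=\epsilon h^*+q$ with $\epsilon>0$, and let $\cK\subset\cO$ be compact. Let $\ell$ be a Lipschitz constant for the gradient of $k:=\epsilon k_0+q$ on the $r_\cK$-neighborhood of $\cK$. Suppose that $y\in\cK\cap\Omega$, $s(5t)\le s(t)/4$, $\beta>0$ and
\begin{equation}\label{eq:cond}
\alpha_*\le1,\qquad 2\alpha_*\norm{d}\le r_\cK,\qquad |\gamma|\le\frac\delta8\sqrt{s\beta},\qquad
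\alpha_*(7\epsilon t\beta+\ell\norm{d}^2)<(1-\mu)\Delta .
\end{equation}
Then every admissible step satisfies $\alpha<2\alpha_*$ and $1-\rho(y+\alpha d)\le(1-\delta^2/4)s$.
\end{lemma}
\begin{proof}
Put $f(\alpha)=\rho(y+\alpha d)$. By Lemma \ref{lem:taylor}, $\frac34\beta\le f''\le\frac54\beta$ on $[0,2\alpha_*]$. Since $f'(0)=\gamma$ and $\sqrt{s\beta}=\alpha_*\beta=s/\alpha_*$, we get
\begin{equation}\label{eq:par}
\frac{3\theta^2-\delta\theta}{8}\,s\le f(\theta\alpha_*)-f(0)\le\frac{5\theta^2+\delta\theta}{8}\,s,\qquad 0\le\theta\le2 .
\end{equation}
Taking $\theta=2$ shows that $y+2\alpha_*d\notin\Omega$, so $\alpha<2\alpha_*$. Taking $\theta=1$ gives $f(\alpha_*)\le1-s/4$, and hence $0\le\phi'(f(\alpha_*))\le5t$. Also $f'(\alpha_*)\le\frac{11}8\alpha_*\beta$. Therefore
\[
\inprod{\nabla\psi(y+\alpha_*d)}{d}+\Delta\le\epsilon\phi'(f(\alpha_*))f'(\alpha_*)-\epsilon t\gamma+\ell\alpha_*\norm{d}^2
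\le\alpha_*(7\epsilon t\beta+\ell\norm{d}^2)<(1-\mu)\Delta .
\]
Admissibility now forces $\alpha=\theta\alpha_*$ with $\theta\ge\delta$. For such $\theta$ the left side of \eqref{eq:par} is at least $\delta^2s/4$.
\end{proof}

By Lemma \ref{lem:tail}, the hypothesis $s(5t)\le s(t)/4$ holds for all large $t$ when $a\ge1$, and in particular when $\kappa<\infty$. In the latter case $\psi$ is also continuous on $\overline\Omega$.

\begin{theorem}\label{thm:trap}
Let $h$ be a spectral loss with $\kappa<\infty$. Let $\bar n$ be an atom, $\bar y$ the minimizer of $\psi$ on $F(\bar n)$, and $\xi$ the projection of $\nabla q(\bar y)$ onto $\cT(\bar n)$. There is a constant $C_0$, depending only on $h,\bar y,L,\mu$ and $\delta$, for which the following holds whenever
\[
\norm{\xi}>C_0\sqrt\kappa .
\]
For each $r>0$ and all $y^0\in\Omega$ sufficiently close to $\bar y$, every sequence generated by exact Newton directions and admissible steps satisfies
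\[
\norm{y^j-\bar y}<r,\qquad 1-\rho(y^j)\le(1-\delta^2/4)^j\,(1-\rho(y^0)),\qquad j=0,1,\dots
\]
In particular, $\norm{\nabla\psi(y^j)}\to\infty$, and $y^*$ is not a cluster point.
\end{theorem}
\begin{proof}
On $F(\bar n)$ we have $\psi(\bar n+z)=\phi(1)+h^*(z)+q(\bar n+z)$. If $\rho(z)=1$, shrinking $z$ slightly decreases $\psi$, because $\phi'(1-)=\infty$. Hence $\bar y\in\cO$ and $n(\bar y)=\bar n$. With $k=k_0+q$, optimality on the face gives $\nabla k(\bar y)\perp\cZ(\bar n)$, while the projection of $\nabla k(\bar y)$ onto $\cT(\bar n)$ is $\xi$. Fix a closed ball $\cK\subset\cO$ around $\bar y$. Take for $\ell$ the sum of $L$ and the maximum of $\norm{\nabla^2k_0}$ on the $r_\cK$-neighborhood of $\cK$.

First, we study the Newton direction as $y\to\bar y$ in $\Omega$, so that $t\to\infty$. All estimates are uniform in the choice of $Q$. Write $n=n(y)$, $R=R(y)$ and $K=\nabla^2k_0(y)+Q$, so that $\norm{K}\le\ell$. Then $V=nn^*/g''(t)+tR+K$, and the Newton equation is
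\begin{equation}\label{eq:newton}
\Big(\frac{\gamma}{g''(t)}+t\Big)n+tRd=-\nabla k(y)-Kd .
\end{equation}
By \eqref{eq:dbound}, $d$ is bounded, and so is the right side. The two terms on the left are orthogonal. Thus $\gamma=-tg''(t)(1+o(1))$ and $Rd=O(1/t)$, and the distance from $d$ to $\cZ(\bar n)$ tends to zero. Moreover $t\gamma\to0$, since $t^2g''(t)=\omega(t)\sqrt s$. Consequently
\[
\alpha_h\norm{d}^2\le\Delta=-t\gamma-\inprod{\nabla k(y)}{d}\to0 .
\]
Returning to \eqref{eq:newton}, we find $tRd\to-\xi$. Hence $t\sqrt\beta\to\Gamma$, where $\Gamma^2=\inprod{\xi}{R(\bar y)^\dagger\xi}\ge\norm{\xi}^2/\norm{R(\bar y)}$ and $\dagger$ denotes the pseudoinverse. Lemma \ref{lem:tail} now gives
\[
\alpha_*\to\frac{\sqrt\kappa}{\Gamma},\qquad \frac{|\gamma|}{\sqrt{s\beta}}\to\frac{2\sqrt\kappa}{\Gamma}.
\]
Also $t\beta\le\Delta+\ell\norm{d}^2$, so $7t\beta+\ell\norm{d}^2\le(7+8\ell/\alpha_h)\Delta$. Therefore, for a suitable $C_0$, all the hypotheses of Lemma \ref{lem:step} hold at each $y\in\Omega$ with $\norm{y-\bar y}<r$, after decreasing $r$ if necessary. By Lemmas \ref{lem:taylor} and \ref{lem:step}, the successor $y^+$ of such a point lies in $\cO$ and satisfies
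\begin{equation}\label{eq:contract}
1-\rho(y^+)\le(1-\delta^2/4)s,\qquad \norm{n(y^+)-n(y)}\le2C\sqrt s .
\end{equation}

Next, we show that the iterates stay in this ball. Since $\overline\Omega$ is compact and $\bar y$ is the only minimizer on $F(\bar n)$, there is $\eta>0$ such that
\begin{equation}\label{eq:confine}
y\in\overline\Omega,\quad \inprod{\bar n}{y}\ge1-\eta,\quad \psi(y)\le\psi(\bar y)+\eta\quad\Longrightarrow\quad\norm{y-\bar y}<r .
\end{equation}
Suppose that $y^0,\dots,y^{j-1}$ lie in the ball, and put $s_0=1-\rho(y^0)$. Summing \eqref{eq:contract} gives $\norm{n(y^j)-n(y^0)}\le C'\sqrt{s_0}$, with $C'$ independent of $j$. As $\inprod{n(y^j)}{y^j}=\rho(y^j)\ge1-s_0$, we obtain
\[
\inprod{\bar n}{y^j}\ge1-s_0-\norm{y^j}\big(\norm{n(y^0)-\bar n}+C'\sqrt{s_0}\big).
\]
Also $\psi(y^j)\le\psi(y^0)$. If $y^0$ is close enough to $\bar y$, independently of $j$, then \eqref{eq:confine} applies to $y^j$. The theorem follows by induction.
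\end{proof}

\begin{corollary}\label{cor:iff}
Let $h$ be a spectral loss with at least one nonscalar block, and fix $\cA,p,\tilde x$ and $\sigma$. Then {\sc Ssn} converges to $y^*$ for every $b\in\cY$ and every $y^0\in\Omega$ if and only if $\kappa=\infty$. If $\kappa<\infty$, there is $b$ for which {\sc Ssn} with exact solves fails from a nonempty open set of starting points. If $\kappa=0$, this is so for almost every $b$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{thm:conv}. Let $\kappa<\infty$ and choose an atom with $\cT(\bar n)\ne\{0\}$. Adding $e\in\cT(\bar n)$ to $b$ leaves $\psi$ unchanged on $F(\bar n)$. It therefore preserves $\bar y$ and $C_0$, and replaces $\xi$ by $\xi+e$. So Theorem \ref{thm:trap} applies when $e$ is large. If $\kappa=0$, it applies to all but one point of each coset of $\cT(\bar n)$. Since $\xi$ is continuous in $b$, Fubini's theorem gives the last claim.
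\end{proof}

\begin{remark}
Take $g=\log\cosh$ and the single block $\R^2$. For $X=\frac12\left(\begin{smallmatrix}1+y_1&y_2\\y_2&1-y_1\end{smallmatrix}\right)$ we have $h^*(y)=\tr(X\log X)+\log2$. With $\cA=0$, the subproblem is to minimize $\tr(X\log X)$ plus a linear function over real $2\times2$ density matrices. For any $b\ne0$, Theorem \ref{thm:trap} applies at every boundary point other than $\pm b/\norm{b}$.
\end{remark}

\subsection{The failure of {\sc Ssnal} on the smoothed square-root Lasso}\label{sec:ssnal}

We now show that the outer iteration itself produces a bad starting point. Let $g$ be as in Definition \ref{def:spectral}, let $\cY=\R^m$, and consider
\begin{equation}\label{eq:sqrt}
\min_x\ \big\{\epsilon\,g(\norm{\cA x-b}/\epsilon)+\lambda\norm{x}_1\big\}.
\end{equation}
For the pseudo-Huber function, the first term is $\sqrt{\epsilon^2+\norm{\cA x-b}^2}-\epsilon$. The subproblems have the form $\psi(y)=\epsilon\phi(\norm{y})+q(y)$. The modulus $\alpha_h$ is proportional to $\epsilon$, so the right side of \eqref{eq:stop} is $O(\sqrt\epsilon)$. Fix $\sigma_0,\sigma_1,\eta_0,\eta_1>0$, and let
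\[
\hat x:=\arg\min_x\Big\{\norm{\cA x-b}+\lambda\norm{x}_1+\frac1{2\sigma_0}\norm{x}^2\Big\}.
\]

\begin{theorem}\label{thm:ssnal}
Suppose that $\cA\hat x$ and $b$ are linearly independent. Apply {\sc Ssnal} with exact Newton directions to \eqref{eq:sqrt}, starting from $x^0=0$. There are $\epsilon_0,c>0$ such that the following holds for all $\epsilon<\epsilon_0$ and every initial dual point.
\begin{enumerate}
\item[\rm(a)] If $\kappa<\infty$, the second outer iteration is never completed. More precisely, if the first run of {\sc Ssn} stops, then the second converges to a point of the unit sphere, along a path of length $O(\epsilon)$, and $\norm{\nabla\psi}\ge c$ at all its iterates.
\item[\rm(b)] If $t^as(t)$ has a finite positive limit and $1\le a<2$, the second run takes at least $c\,\epsilon^{-a/(2-a)}$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\hat\nu=\norm{\cA\hat x-b}>0$ and $\hat y=(\cA\hat x-b)/\hat\nu$. Below, $C$ denotes constants independent of $\epsilon$ and of the iterates.

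First, we locate the warm start. Let $y_\epsilon$ be any point satisfying \eqref{eq:stop} for $k=0$. Put $x_\epsilon=\Prox_{\sigma_0p}(-\sigma_0\cA^*y_\epsilon)$, and let $u_\epsilon$ be the gradient of $\epsilon\phi(\norm{\cdot})$ at $y_\epsilon$. Then $u_\epsilon+b-\cA x_\epsilon\to0$ as $\epsilon\to0$, and $y_\epsilon=g'(\norm{u_\epsilon}/\epsilon)u_\epsilon/\norm{u_\epsilon}$ when $u_\epsilon\ne0$. So every cluster point $(x,y)$ of the bounded family $(x_\epsilon,y_\epsilon)$ satisfies $y\in\partial\norm{\cdot}(\cA x-b)$ and $x=\Prox_{\sigma_0p}(-\sigma_0\cA^*y)$. These are the optimality conditions for $\hat x$. Hence, uniformly in the choice of $y_\epsilon$,
\begin{equation}\label{eq:warm}
x_\epsilon\to\hat x,\qquad y_\epsilon\to\hat y,\qquad \epsilon\phi'(\norm{y_\epsilon})=\norm{u_\epsilon}\to\hat\nu .
\end{equation}

From now on $\psi$ and $q$ refer to the second subproblem, in which $(\tilde x,\sigma)=(x_\epsilon,\sigma_1)$. Since $\hat x=\sigma_0\Prox_p(-\cA^*\hat y)$, the formula for soft thresholding gives
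\[
\Prox_{\sigma_1p}(\hat x-\sigma_1\cA^*\hat y)=(1+\sigma_1/\sigma_0)\hat x .
\]
So $\nabla q(\hat y)\to b-(1+\sigma_1/\sigma_0)\cA\hat x$, which by hypothesis is not a multiple of $\hat y$. Write $\rho=\norm{y}$, $n=y/\rho$ and $P=I-nn^T$. There are $\Gamma>0$ and a closed ball $\cK$ around $\hat y$, of radius $r\le1/2$, such that for small $\epsilon$,
\begin{equation}\label{eq:tang}
\norm{\nabla\psi(y)}\ge\norm{P\nabla q(y)}\ge\Gamma,\qquad y\in\cK\cap\Omega .
\end{equation}
For small $\epsilon$, the second run therefore cannot stop in $\cK$.

Next, we examine a step from a point $y\in\cK\cap\Omega$ with $\nu:=\epsilon t\ge\hat\nu/2$, in the notation \eqref{eq:not}. As $\epsilon\to0$, we have $t\to\infty$ uniformly over these points. Here $u=\nu n$, $R=P/\rho$ and
\[
G=\frac1\nu\big(tg''(t)\,nn^T+\rho P\big)\preceq\frac1\nu I .
\]
By \eqref{eq:dbound}, $d$ and $w$ are bounded. The normal and tangential parts of \eqref{eq:w} give
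\begin{equation}\label{eq:parts}
|\gamma|\le C\,tg''(t),\qquad \Big(\frac\nu\rho I+PQP\Big)Pd=-P\nabla q(y)-\gamma PQn .
\end{equation}
Since $tg''(t)\to0$, \eqref{eq:tang} shows that $\norm{Pd}$, and hence $\sqrt\beta$, lies between two positive multiples of $1/\nu$. In both parts of the theorem $a\ge1$, so $t\sqrt s\le2\omega(t)$. It follows that
\[
\alpha_*\le C\epsilon\,\omega(t),\qquad |\gamma|/\sqrt{s\beta}\le C\epsilon\,\omega(t).
\]
Moreover $\Delta\ge\nu\norm{d}^2\ge\nu\beta/2$, so $7\epsilon t\beta+L\norm{d}^2\le C\Delta$. When $|\gamma|\le\sqrt{s\beta}$, we also have $\norm{d}^2=\gamma^2+\rho\beta\le\beta$, that is, $\alpha_*\norm{d}\le\sqrt s$. Lemma \ref{lem:step}, with $k_0=0$ and $\ell=L$, thus yields $c_0>0$ such that the successor $y^+$ satisfies
\begin{equation}\label{eq:jam}
\epsilon\,\omega(t)\le c_0\quad\Longrightarrow\quad 1-\norm{y^+}\le\theta s,\quad \norm{y^+-y}\le2\sqrt s,\qquad \theta:=1-\delta^2/4 .
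\end{equation}
Let $y^j$ be the iterates of the second run, with $y^0=y_\epsilon$, and put $s_j=1-\norm{y^j}$. By \eqref{eq:warm}, the condition $\nu\ge\hat\nu/2$ holds whenever $s_j\le s_0$.

{\bf Case (a).} Here $\omega$ is bounded near $\infty$, so the premise of \eqref{eq:jam} holds for small $\epsilon$. Also $\sqrt{s_0}\le C\epsilon$, by \eqref{eq:warm} and $\kappa<\infty$. By induction, $s_j\le\theta^js_0$, the total length of the steps is at most $C\epsilon$, and the iterates stay in $\cK$. Together with \eqref{eq:tang}, this proves (a).

{\bf Case (b).} Here $\omega(t)\le Ct^{1-a/2}$, so \eqref{eq:jam} applies when $t\le t_\epsilon:=c_1\epsilon^{-2/(2-a)}$, for a suitable $c_1>0$. When $t>t_\epsilon$, we use only that $\alpha\le1$ and that $|\gamma|\le Cs$ by \eqref{eq:parts}. Then $1-\norm{y^+}\le s+|\gamma|\le Cs(t_\epsilon)$. Also, $1>\norm{y^+}^2=\rho^2+2\alpha\rho\gamma+\norm{y^+-y}^2$ gives $\norm{y^+-y}\le C\sqrt s$. Since $s(t_\epsilon)=o(s_0)$, induction shows that
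\[
s_j\le\max\{\theta^js_0,\ Cs(t_\epsilon)\}\le s_0
\]
until the iterates leave $\cK$. The first $j$ steps then have total length at most $C\sqrt{s_0}+Cj\,\epsilon^{a/(2-a)}$. Leaving $\cK$ requires a length of at least $r/2$, and $s_0\to0$. This proves (b).
\end{proof}

\begin{remark}
The independence condition holds if $\hat x\ne0$ and $b$ is not in the span of the columns of $\cA$ on the support of $\hat x$. (Optimality excludes $\cA\hat x=0$ when $\hat x\ne0$.) For almost every $b$, it therefore holds whenever $\hat x$ has between $1$ and $m-1$ nonzero entries. This is the sparse regime for which {\sc Ssnal} was designed.
\end{remark}

\section{A globally convergent search along an arc}

By \eqref{eq:w}, the ray $y+\alpha d$ is the tangent at $\alpha=0$ of the arc $\nabla h(u+\alpha(w-u))$. This arc never leaves $\Omega$, and we propose to search along it. The idea of moving in gradient coordinates is that of mirror descent \cite{BT}, and curved updates have also been used in interior point methods \cite{Per}. What we add is that, for definable losses, this change alone makes the Newton iteration globally convergent.

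\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm {\sc Ssn-Arc}.}
Fix the parameters of {\sc Ssn} and $u^0\in\cY$, and put $y^0=\nabla h(u^0)$. For $j=0,1,\dots$:
\begin{description}
\item[Step 1.] Compute $d^j$ as in {\sc Ssn}, and put $w^j=\zeta^j-\nabla q(y^j)-Q_jd^j$.
\item[Step 2.] Choose $\alpha_j$ as in {\sc Ssn}, but with $y_j(\alpha)=\nabla h((1-\alpha)u^j+\alpha w^j)$.
\item[Step 3.] Put $u^{j+1}=(1-\alpha_j)u^j+\alpha_jw^j$ and $y^{j+1}=\nabla h(u^{j+1})$.
\end{description}}}
\medskip

\begin{lemma}\label{lem:sublinear}
Under Assumption {\rm\ref{ass:h}}, for all $r,c>0$ the set
\[
\{u\in\cY\mid\norm{\nabla h(u)}\le r,\ \norm{\nabla^2h(u)u}\ge c\norm{u}\}
\]
is bounded.
\end{lemma}
\begin{proof}
Otherwise, by Proposition \ref{prop:omin}, it contains a definable curve with $\norm{u(t)}=t$. Apply \eqref{eq:hardy} to the coordinates of the bounded curves $u(t)/t$ and $\nabla h(u(t))$. This gives $u'-u/t\to0$ and $\nabla^2h(u)u'\to0$. Since $\nabla^2h$ is bounded, $\nabla^2h(u)u/t\to0$, a contradiction.
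\end{proof}

\begin{theorem}\label{thm:arc}
Under Assumption {\rm\ref{ass:h}}, for all data and all $u^0\in\cY$, the iterates $y^j$ of {\sc Ssn-Arc} converge to $y^*$. If $\Prox_{\sigma p}$ is strongly semismooth, then $\alpha_j=1$ for large $j$ and \eqref{eq:rate} holds.
\end{theorem}
\begin{proof}
Since $w^j-u^j=\nabla^2h^*(y^j)d^j$ and $h$ is $C^3$, the arcs are of the kind allowed in Proposition \ref{prop:compact}. The values $\psi(y^j)$ decrease, so $y^j=\nabla h(u^j)$ is bounded. By \eqref{eq:w} and \eqref{eq:dbound}, $\norm{w^j}\le C(1+\norm{\nabla^2h(u^j)u^j})$. Lemma \ref{lem:sublinear}, with $c=1/(2C)$, then provides $M$ with $\norm{w^j}\le\max\{\norm{u^j},M\}$ for all $j$. As $u^{j+1}$ is a convex combination of $u^j$ and $w^j$, induction gives $\norm{u^j}\le\max\{\norm{u^0},M\}$. So the $y^j$ lie in a compact subset of $\Omega$, and Proposition \ref{prop:compact} applies.
\end{proof}

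\begin{remark}
With {\sc Ssn-Arc} as the inner solver, \eqref{eq:stop} is always met after finitely many steps, which is what the outer convergence theorem \cite[Theorem 2]{LST} needs. The linear systems have the same form as before, so their second order sparsity is retained. No formula for $h^*$ is required, since $h^*(\nabla h(u))=\inprod{u}{\nabla h(u)}-h(u)$. The extra cost is that each trial step needs its own product with $\cA^*$, whereas one product serves all trial steps on a ray.
\end{remark}

\section{Conclusion}

We have shown that strong convexity and essential smoothness of the conjugate loss do not make the inner iteration of {\sc Ssnal} globally convergent. It converges for definable separable losses. For spectral losses with a nonscalar block, it converges for all data exactly when $t^2(1-g'(t))\to\infty$. The pseudo-Huber function violates this condition, and for it the full algorithm stalls on generic sparse instances with a small smoothing parameter. Taking the Newton step in the variable $\nabla h^*(y)$ removes the failure for every loss satisfying Assumption \ref{ass:h}. Our results are in exact arithmetic. We have not classified the losses that are neither separable nor spectral, and we do not know whether the number of steps of {\sc Ssn-Arc} on \eqref{eq:sqrt} stays bounded as $\epsilon\to0$.

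\end{document}
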